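# Optimal Length-Independent Bounds on the Weight Hierarchy of Punctured Quasi-Cyclic LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butler and Siegel bounded the minimum distance of a punctured quasi-cyclic (QC) protograph code by a sum of permanents, assuming that puncturing preserves the dimension. Under the same assumption, and for every protograph of positive design rate, we extend their theorem to the generalized Hamming weights $d_r$. We define integers $\delta_r$, depending only on the protograph and the puncturing pattern, such that $d_r\le\delta_r$ for every expansion over an abelian group of order $N\ge r$. Suitable QC codes attain equality, so no length-independent bound is smaller. The value $\delta_1$ never exceeds the permanent bound, and for some puncturing patterns it is smaller by an arbitrarily large factor. We then prove that $\delta_r=\kappa r+\Theta(r^{1-1/D})$ for explicit graph parameters $\kappa$ and $D$, provided that $D\ge2$. Otherwise $\delta_r=\kappa r+O(1)$. When $D\geq 2$ and a single column set attains $\kappa$, as in the AR4JA family, we also determine the coefficient of $r^{1-1/D}$ in terms of the volume of a transportation polytope.

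## I. Introduction

Most low-density parity-check (LDPC) codes [1] in use today are built by expanding a small protograph [2] with circulant matrices. Circulants simplify the hardware, but they commute, and commutativity forces light codewords. MacKay and Davey [3] showed that an array of commuting permutation matrices with $J$ block rows and more than $J$ block columns gives minimum distance at most $(J+1)!$. Smarandache and Vontobel [4] replaced the factorial by a sum of permanents that applies to any protomatrix. Butler and Siegel [5] extended this bound to punctured codes, refined it by removing rows, and evaluated it for the AR4JA codes. Recently Kasai [6], using a theorem of Draisma, Kahle, and Wiersig [7], proved that $(J+1)!$ is attained for unpunctured all-ones protomatrices.

These results concern a single codeword. The $r$th generalized Hamming weight $d_r$, studied by Wei [8], is the smallest support size of an $r$-dimensional subcode. Equivalently, it is the least number of erasures that can leave $r$ bits of information undetermined. The minimum distance is $d_1$. Rosenthal and York [9] studied these weights for convolutional codes. We know of no earlier extension of the permanent bound to $r>1$.

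In this paper we find the best length-independent bound on every $d_r$. As in [5], puncturing is assumed to preserve the dimension. We also assume that some set of columns meets fewer rows than it has members, which holds whenever the design rate is positive. The results are as follows.

1. There are integers $\delta_r$ such that $d_r\le\delta_r$ for all $r\le N$ and all expansions over abelian groups of order $N$ (Theorem 5). The bound of [5] follows from the case $r=1$, and can be weaker by an unbounded factor (Theorem 6 and Example 1).
2. For each $r$, explicit QC codes with large circulants attain $\delta_1,\dots,\delta_r$ simultaneously (Theorem 7).
3. The growth of $\delta_r$ is governed by a ratio $\kappa$ and a cycle rank $D$ (Theorem 14). If $D\le1$, then $\delta_r=\kappa r+O(1)$. If $D\ge2$, then $\delta_r=\kappa r+\Theta(r^{1-1/D})$. If, in addition, only one column set attains $\kappa$, then
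$$\delta_r=\kappa r+(\gamma+o(1))\,r^{1-1/D}$$
with an explicit constant $\gamma$.

We do not obtain a closed formula for $\delta_1$, nor do we lower the minimum distance bounds $66$, $58$, and $56$ computed in [5] for the standardized AR4JA codes.

The third result is an isoperimetric theorem for subcodes. Its counterparts for subsets of $\mathbb Z^D$ are due to Ruzsa [10] and to Barber and Erde [11]. The passage from a lattice problem to a continuous isoperimetric inequality is standard in that subject; see, for example, [11], [12]. The additional difficulty here is that the dimension of a subcode is governed by the rank of its checks, which may be smaller than their number. Moreover, the support on punctured nodes is not controlled in advance.

Section II fixes notation, and Section III defines $\delta_r$. Section IV proves the bound and its optimality. Section V determines its growth, and Section VI treats the AR4JA protographs. Section VII concludes.

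## II. Protographs and Puncturing

A protograph has $J$ check nodes, called *rows*, and $L$ variable nodes, called *columns*. Each edge $e$ joins a column $i(e)$ to a row $j(e)$, and the protomatrix $\mathbf A$ records the edge multiplicities. A set $\mathcal P$ of columns is *punctured*, and the other columns are *transmitted*. For a column set $S$, let $\mathcal N(S)$ be the set of adjacent rows, and put
$$k(S)=|S|-|\mathcal N(S)|.$$
This function is supermodular: $k(S\cup S')+k(S\cap S')\ge k(S)+k(S')$.

An *expansion* consists of an abelian group $\Gamma$ and a shift $s_e\in\Gamma$ for each edge. For every $p\in\Gamma$, it joins the variable node $(p,i(e))$ to the check node $(p+s_e,j(e))$. We call $p$ a *position*. The parity-check matrix $\mathbf H$ has entries $\sum_e x^{s_e}\in\mathbb F_2[\Gamma]$, where the sum is over the edges joining the given row and column. The code $\mathcal C$ is the kernel of $\mathbf H$ in $\mathbb F_2[\Gamma]^L$, so codewords have finite support. Deleting the punctured coordinates gives the code $\mathcal C'$. QC codes are the case $\Gamma=\mathbb Z/N\mathbb Z$.

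For a subspace $V$, we write $\|V\|$ for the number of transmitted nodes in its support. A finite expansion is *admissible* if $\dim\mathcal C'=\dim\mathcal C$, that is, if the submatrix $\mathbf H_{\mathcal P}$ of punctured columns is injective.

We assume throughout that:

- **(A1)** the columns of $\mathbf A_{\mathcal P}$ are independent modulo $2$;
- **(A2)** $k(S)>0$ for some $S$.

Without (A1) no expansion is admissible, because a dependency modulo $2$ gives a nonzero codeword that is constant on each subblock and supported on $\mathcal P$. Condition (A2) holds if $L>J$.

By (A1), $k(S)\le0$ for all $S\subseteq\mathcal P$. By supermodularity, there is then a largest set $\mathcal P_0\subseteq\mathcal P$ with $k(\mathcal P_0)=0$. Deleting the columns $\mathcal P_0$ and the rows $\mathcal N(\mathcal P_0)$ gives the *reduced* protograph. Its function $k$ is $S\mapsto k(S\cup\mathcal P_0)$. It therefore satisfies (A2), as well as
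$$k(S)<0\quad\text{for every nonempty set $S$ of punctured columns.}\tag{1}$$

**Lemma 1.** *Restricting an admissible expansion to the reduced protograph gives an admissible expansion with the same punctured code.*

*Proof:* The block of $\mathbf H$ with rows $\mathcal N(\mathcal P_0)$ and columns $\mathcal P_0$ is square and injective, hence bijective. These columns meet no other rows. Thus every codeword of the reduced expansion extends uniquely to a codeword of $\mathcal C$. ∎

Unless stated otherwise, the protograph is henceforth reduced. If it has a zero column, that column is transmitted and unconstrained, so $d_r=r$ for $r\le N$. We set $\delta_r=r$ in this trivial case and exclude it from now on.

## III. The Free Expansion

Let $\mathcal E$ be the edge set. The *free expansion* has $\Gamma=\mathbb Z^{\mathcal E}$, and the shift of $e$ is the unit vector $1_e$. Its parity-check matrix $\mathbf H(X)$ contains one indeterminate $X_e$ for each edge. Let $\mathcal U$ be its code, and define
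$$\delta_r=\min\{\|V\|:\ V\subseteq\mathcal U,\ \dim_{\mathbb F_2}V=r\}.\tag{2}$$
By (A2), $\mathcal U$ contains a nonzero word. The translates of this word are independent, so $\delta_r$ is finite. Placing two subspaces far apart shows that
$$\delta_{r+r'}\le\delta_r+\delta_{r'}.\tag{3}$$

We identify a matching $M$ with its indicator vector in $\{0,1\}^{\mathcal E}$. A minor of $\mathbf H(X)$ is the sum of the distinct monomials $X^M$ over the perfect matchings of the corresponding subgraph. Its weight is therefore the corresponding permanent of $\mathbf A$. It follows that a set of columns of $\mathbf H(X)$ is independent exactly when some matching covers it. In particular, $\mathbf H_{\mathcal P}(X)$ is injective by (1) and Hall's theorem, and so $\delta_r\ge r$.

**Lemma 2.** *Let $\mathbf B$ be a submatrix of $\mathbf H(X)$ or of its transpose. Suppose that any $n\ge1$ rows of $\mathbf B$ have nonzero entries in at least $n+1$ columns. Then the maximal minors of $\mathbf B$ have no nonconstant common factor.*

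*Proof:* By Hall's theorem, for each column there is a nonzero maximal minor that omits it. A common factor thus contains no indeterminate from any column. ∎

By (1), the lemma applies to the transpose of $\mathbf H_{\mathcal P}(X)$.

## IV. Bounds on the Weight Hierarchy

### A. The Permanent Bound

Let $\mu$ be the least positive value of
$$\sum_{i\in S\setminus\mathcal P}\operatorname{perm}(\mathbf A_{R,\,S\setminus i})\tag{4}$$
over column sets $S$ and row sets $R\supseteq\mathcal N(S)$ with $|S|=|R|+1$. Here the original, unreduced protograph is used.

**Theorem 3** (Butler and Siegel [5, Theorems 9 and 12]). *Every admissible QC expansion satisfies $d_1(\mathcal C')\le\mu$.*

We will not use this theorem. It follows from Theorems 5 and 6.

### B. A Bound for All Generalized Weights

Fix an expansion over a group $\Gamma$ of order $N$, and define $\pi:\mathbb Z^{\mathcal E}\to\Gamma$ by $\pi(1_e)=s_e$. The map $\pi$ sends $\mathcal U$ into $\mathcal C$, but it can lower the dimension of a subspace. The next lemma recovers the lost dimension in several pieces.

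Let $K=\mathbb F_2(t_e:e\in\mathcal E)$ be a rational function field. Let $\mathcal C^t\subseteq K[\Gamma]^L$ be the code obtained by replacing each term $x^{s_e}$ of $\mathbf H$ with $t_ex^{s_e}$.

**Lemma 4.** *There is a finite family of $K$-subspaces $W_\alpha\subseteq\mathcal C^t$ with*
$$\sum_\alpha\dim W_\alpha=r,\qquad\sum_\alpha\|W_\alpha\|\le\delta_r.\tag{5}$$

*Proof:* Take a subspace attaining (2), extend scalars to $K$, and substitute $t_eX_e$ for $X_e$. This gives an $r$-dimensional $K$-subspace $V$ of the kernel of $\mathbf H(tX)$, with $\|V\|=\delta_r$.

Choose a basis $\lambda_1,\dots,\lambda_n$ of $\Lambda=\ker\pi$, and embed $K[\Lambda]$ in $K[[y_1,\dots,y_n]]$ by $X^{\lambda_a}\mapsto1+y_a$. For each $p$ in the image of $\pi$, choose $m_p\in\pi^{-1}(p)$. The monomials $X^{m_p}$ form a basis of $K[\mathbb Z^{\mathcal E}]$ over $K[\Lambda]$. Writing $x^p$ in place of $X^{m_p}$, we can therefore expand each $\mathbf c\in V$ uniquely as
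$$\sum_\alpha\mathbf c^{(\alpha)}y^\alpha,\qquad\mathbf c^{(\alpha)}\in K[\Gamma]^L.$$

Order the exponents $\alpha$ by total degree, breaking ties lexicographically. Put
$$W_\alpha=\{\mathbf c^{(\alpha)}:\ \mathbf c\in V,\ \mathbf c^{(\beta)}=\mathbf 0\text{ for all }\beta<\alpha\}.$$
These spaces are the successive quotients of a filtration of $V$ with zero intersection. Their dimensions thus sum to $r$.

The product $X_eX^{m_p}$ equals $X^{m_{p+s_e}}$ times a series with constant term $1$. Hence multiplication by $X_e$ acts on the lowest coefficient as multiplication by $x^{s_e}$. This shows that $W_\alpha\subseteq\mathcal C^t$.

Finally, suppose that exactly $n'$ nodes in the support of $V$ lie above the node $(p,i)$. The series occurring in coordinate $(p,i)$ then span a space of dimension at most $n'$. If $(p,i)$ is in the support of $W_\alpha$, one of these series has lowest exponent $\alpha$. Series with distinct lowest exponents are independent, so this happens for at most $n'$ values of $\alpha$. Summing over the transmitted nodes gives the inequality in (5). ∎

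We merge the pieces by taking sums and intersections, a linear analogue of Dyson's transform in additive number theory.

**Theorem 5.** *Every admissible expansion over an abelian group of order $N$ satisfies*
$$d_r(\mathcal C')\le\delta_r\qquad(1\le r\le N).$$

*Proof:* Among all families satisfying (5), choose one whose largest member $W$ has the greatest possible dimension. We claim that the support of $W$ carries at least $r$ independent words of $\mathcal C^t$. This is clear if $\dim W=r$.

Otherwise the family has another nonzero member $W'$. For $p\in\Gamma$, replace $W$ and $W'$ by $W+x^pW'$ and $W\cap x^pW'$. The total dimension is unchanged. The new supports lie in the union and the intersection, respectively, of the supports of $W$ and $x^pW'$, so (5) is preserved. By the choice of $W$, we have $x^pW'\subseteq W$ for every $p$.

Take a nonzero $\mathbf c\in W'$ and let $S=\{i:c_i\ne0\}$. The support of $W$ then contains $\Gamma\times S$. Suppose that a matching covers $S$. The adjugate identity shows that $\mathbf c$ is annihilated by a nonzero minor $\sum_Mt^Mx^{\pi(M)}$. As a polynomial in $t$, this minor has a leading coefficient that is a unit of $\mathbb F_2[\Gamma]$. It is therefore not a zero divisor in $K[\Gamma]$, a contradiction.

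By Hall's theorem, some $S'\subseteq S$ has $k(S')\ge1$. Counting equations shows that $\Gamma\times S'$ carries at least $N\ge r$ independent words. This proves the claim.

Now set every $t_e$ equal to $1$. The rank of the parity-check columns indexed by the support of $W$ cannot increase. That support therefore carries an $r$-dimensional subcode of $\mathcal C$. By admissibility, its punctured image has dimension $r$, and the support of this image has size at most $\|W\|\le\delta_r$. ∎

Any subspace of $\mathcal U$ now yields an explicit bound. The simplest choice uses the determinantal codewords of [3]–[5].

**Theorem 6.** *Let $R\supseteq\mathcal N(S)$ and $|S|=|R|+1$. For $i\in S$, let $\mathcal M_i$ be the set of perfect matchings between $R$ and $S\setminus i$, and suppose that some $\mathcal M_i$ is nonempty. Then every $r$-element set $U\subset\mathbb Z^{\mathcal E}$ satisfies*
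$$\delta_r\le\sum_{i\in S\setminus\mathcal P}|U+\mathcal M_i|.\tag{6}$$
*Moreover, $\delta_1\le\mu$.*

*Proof:* Put $c_i=\sum_{M\in\mathcal M_i}X^M$ for $i\in S$, and $c_i=0$ otherwise. The product of $\mathbf c$ with a row in $R$ is a determinant with a repeated row. The other rows vanish on $S$. Thus $\mathbf c$ is a nonzero word of $\mathcal U$, and its translates by $U$ give (6).

For the last assertion, form the same vector in the unreduced protograph, using sets that attain $\mu$. Its transmitted weight is $\mu$. After the components in $\mathcal P_0$ are deleted, it satisfies the checks of the reduced protograph, which do not involve the indeterminates of the deleted edges. The coefficient of a suitable monomial in those indeterminates is therefore a nonzero word of $\mathcal U$, of transmitted weight at most $\mu$. ∎

**Example 1.** Let $a$ be odd, and puncture the last column of
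$$\mathbf A=\begin{bmatrix}1&1&0\\1&0&a\end{bmatrix}.$$
The only choice in (4) uses all rows and columns, so $\mu=2a$. The reduced protomatrix is $[\,1\ \ 1\,]$, so $\delta_1=2$.

### C. Optimality

The next proof adapts Kasai's lifting argument [6] to subcodes and to puncturing. The punctured part of a light word may be heavy, so we eliminate it first.

**Theorem 7.** *Suppose that an admissible expansion has $\pi(z)\ne0$ for every $z\in\mathbb Z^{\mathcal E}$ with $0<\|z\|_\infty\le\delta_r$. Then $d_{r'}(\mathcal C')=\delta_{r'}$ for all $r'\le r$. Such a QC expansion exists whenever $N$ is a power of two and $N\ge(\delta_r+1)^E$, where $E$ is the number of edges of the unreduced protograph.*

*Proof:* Since $\delta_r$ is nondecreasing, it suffices to treat $r'=r$. The hypothesis implies $N>\delta_r\ge r$, so Theorem 5 gives $d_r\le\delta_r$.

Every word of $\mathcal C'$ satisfies
$$\sum_{l\notin\mathcal P}\det(\mathbf H_{R,\,\mathcal P\cup l})\,c_l=0\quad\text{for all row sets $R$ of size }|\mathcal P|+1,\tag{7}$$
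because the syndrome of its transmitted part is a combination of the punctured columns.

In the free expansion, the converse also holds. Indeed, (7) says that the syndrome is such a combination with rational coefficients. By Cramer's rule, their denominators divide every maximal minor of $\mathbf H_{\mathcal P}(X)$. By Lemma 2, the coefficients are Laurent polynomials.

Take an $r$-dimensional subcode of $\mathcal C'$ with support size $d_r$. Let $U\subseteq\Gamma$ be the set of positions that it uses, so $|U|\le\delta_r$. Join $p,p'\in U$ if $p'-p=\pi(z)$ for some $z$ with $\|z\|_\infty\le1$. Define $\lambda:U\to\mathbb Z^{\mathcal E}$ by summing such vectors $z$ along a spanning tree of each component, and placing distinct components far apart. For $p,p'\in U$ and $\|z\|_\infty\le1$, we then have
$$p'-p=\pi(z)\iff\lambda(p')-\lambda(p)=z.\tag{8}$$
For the forward implication, $\lambda(p')-\lambda(p)-z$ lies in $\ker\pi$ and has norm at most $|U|$, so it is zero. For the reverse implication, $p$ and $p'$ lie in the same component, and we apply $\pi$.

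Taking $z=0$ shows that $\lambda$ is injective. All exponents in the minors of (7) lie in $\{0,1\}^{\mathcal E}$. By (8), when a word is moved along $\lambda$, the same terms of (7) coincide before and after the move. The moved subcode therefore satisfies (7) in the free expansion, and it extends to an $r$-dimensional subspace of $\mathcal U$. Hence $d_r\ge\delta_r$.

For existence, give the edges the shifts $(\delta_r+1)^n$, $0\le n<E$. For $0<\|z\|_\infty\le\delta_r$, the integer $\sum z_es_e$ is nonzero and has absolute value less than $N$. By (A1), some maximal minor of $\mathbf H_{\mathcal P}(x)$ equals $1$ at $x=1$. It is thus a unit modulo $x^N-1=(x+1)^N$, and the expansion is admissible. ∎

## V. Growth of the Bound

In this section, constants $c,C>0$ and implied constants depend only on the protograph and $\mathcal P$. They may change from line to line. We use two standard facts about bipartite graphs [13].

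- Nonnegative column supplies can be routed along edges within given row capacities if and only if each column set has supply at most the capacity of its neighborhood.
- Every fractional matching is a convex combination of matchings.

### A. Critical Sets

Define
$$\kappa=\min_{S:\,k(S)>0}\frac{|S\setminus\mathcal P|}{k(S)}.\tag{9}$$
Thus $1/\kappa$ is the largest design rate of a subprotograph. By (1) and the absence of zero columns, $|\mathcal N(S)|>|S\cap\mathcal P|$ for nonempty $S$, so $\kappa>1$. A set attaining (9) is *critical*. An inclusion-minimal critical set is a *core*.

Put $\theta_i=1$ for punctured columns and $\theta_i=1-1/\kappa$ for transmitted columns. Then
$$\theta(S):=\sum_{i\in S}\theta_i\le|\mathcal N(S)|\tag{10}$$
for all $S$. A nonempty set gives equality exactly when it is critical.

Let $S$ be a core, and let $G_S$ be the subgraph on $S\cup\mathcal N(S)$, with edge set $\mathcal E_S$. This graph is connected, since each of its components is critical. Its cycle rank is
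$$D(S)=|\mathcal E_S|-|S|-|\mathcal N(S)|+1.$$

Let $\mathcal T(S)$ be the polytope of nonnegative edge weightings $\xi$ of $G_S$ with sum $1$ at each row and sum $\theta_i$ at column $i$. It contains a point with all coordinates positive. To see this, put a small weight on every edge and route the remaining supply. This is possible because (10) is strict for the nonempty proper subsets of $S$.

Hence $\mathcal T(S)$ has dimension $D(S)$. Fix a spanning tree of $G_S$, and call the other $D(S)$ edges *chords*. The chord coordinates identify the lattice of integer weightings having zero sum at every node with $\mathbb Z^{D(S)}$. For $D(S)\ge1$, let $v(S)$ be the volume of $\mathcal T(S)$ in these coordinates, and put
$$\gamma(S)=\kappa\,D(S)\left(\frac{v(S)}{k(S)^{D(S)-1}}\right)^{1/D(S)}.\tag{11}$$

### B. Subcodes with Small Support

**Lemma 8.** *Let $S$ be a core. If $D(S)\le1$, then $\delta_r\le\kappa r+O(1)$. If $D(S)\ge2$, then*
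$$\delta_r\le\kappa r+(\gamma(S)+o(1))\,r^{1-1/D(S)}.$$

*Proof:* We omit $S$ from the notation. If $D=0$, the free expansion contains a copy of the tree $G_S$. This gives $\delta_k\le\kappa k$, and (3) completes the proof.

Let $D\ge1$. For a weighting $m$ of $G_S$, let $\partial m$ be its vector of sums at the nodes. Let $\beta$ be the common value of $\partial$ on $\mathcal T$. Fix a row $j_0$. By connectivity, there are integer weightings $z_\nu$, one for each node $\nu$, such that
$$\partial z_i=-1_i-1_{j_0}\ \text{ for columns }i,\qquad\partial z_j=1_j-1_{j_0}\ \text{ for rows }j.$$

For each facet of $\mathcal T$, choose one edge $e$ such that the facet is given by $\xi_e=0$. Let $\mathcal F$ be the set of chosen edges. Let $t$ run through the multiples of a positive integer $q$ for which $q\mathcal T$ contains an integer point. Put
$$\Omega_\nu=\{m\in\mathbb Z^{\mathcal E_S}:\ \partial m=t\beta+\partial z_\nu,\ \ m_e\ge0\text{ for }e\in\mathcal F\}.$$
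For every edge $e$ of $G_S$, we have $\Omega_{i(e)}+1_e\subseteq\Omega_{j(e)}$. Consequently, the variable nodes $(m,i)$ with $m\in\Omega_i$ carry a subspace of $\mathcal U$ of dimension at least
$$r_t=\sum_i|\Omega_i|-\sum_j|\Omega_j|.$$

Let $n_t=vt^D+O(t^{D-1})$ be the number of integer points in $t\mathcal T$. Let $\sigma_e$ be the lattice volume of the facet belonging to $e\in\mathcal F$. The set $\Omega_\nu-z_\nu$ is obtained by moving the facets of $t\mathcal T$ to $m_e=-z_{\nu,e}$. Each $e\in\mathcal F$ lies on a cycle, so consecutive lattice layers differ by $1$ in $m_e$. Each layer added or removed has $\sigma_et^{D-1}+O(t^{D-2})$ points. Therefore
$$|\Omega_\nu|=n_t+t^{D-1}\sum_{e\in\mathcal F}\sigma_ez_{\nu,e}+O(t^{D-2}).$$

Cutting $\mathcal T$ into pyramids with apex $\xi\in\mathcal T$ gives $\sum_{e\in\mathcal F}\sigma_e\xi_e=Dv$. This affine identity extends to every $\xi$ with $\partial\xi=\beta$. Since $\theta(S)=|\mathcal N(S)|$, one such weighting is $\sum_jz_j-\sum_i\theta_iz_i$. It follows that
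$$\frac1\kappa\sum_{i\in S\setminus\mathcal P}|\Omega_i|-r_t=\sum_j|\Omega_j|-\sum_i\theta_i|\Omega_i|=Dv\,t^{D-1}+O(t^{D-2}).$$
As $r_t=kvt^D+O(t^{D-1})$, this proves the bound along the sequence $r=r_t$.

For general $r$, take the largest $t$ with $r_t\le r$. The remainder $r'=r-r_t$ is $O(t^{D-1})$, so it is bounded when $D=1$. When $D\ge2$, subadditivity and the bound along $r_t$ give $\lim\delta_n/n\le\kappa$. Hence $\delta_{r'}\le\kappa r'+o(t^{D-1})$. In both cases we finish with (3). ∎

### C. Lower Bounds on the Support

Let $V\subseteq\mathcal U$ be finite-dimensional. Define its *excess* by
$$\Delta=\Delta(V)=\|V\|/\kappa-\dim V.$$
Let $\Sigma$ be the support of $V$, punctured nodes included, and let $\Sigma_i$ be its set of positions in column $i$. The *syndrome* of a variable node is the binary indicator of its adjacent checks. Let $\rho$ be the rank of the syndromes of the nodes of $\Sigma$. Then $\dim V\le|\Sigma|-\rho$.

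For a matching $M$ with column set $I(M)$, the syndromes of the nodes in those columns are independent. Hence
$$\varepsilon_M:=\rho-\sum_{i\in I(M)}|\Sigma_i|\ge0.$$
By (10), there is a fractional matching with column sums $\theta_i$. For any expression of such a weighting as a convex combination $\sum\omega_MM$, we obtain
$$\Delta\ \ge\ \rho-\sum_i\theta_i|\Sigma_i|\ =\ \sum_M\omega_M\varepsilon_M\ \ge\ 0.\tag{12}$$
In particular, $\delta_r\ge\kappa r$.

**Lemma 9.** *For a core $S$, let $V_S$ consist of the words of $V$ supported on the columns $S$. Then $\Delta(V_S)\le\Delta$. Some core satisfies $\dim V_S\ge c\dim V-C\Delta$. If $S$ is the only critical set, then $\dim V_S\ge\dim V-C\Delta$.*

*Proof:* Let $\bar V$ be the projection of $V$ onto the columns outside $S$. It satisfies the checks of the protograph obtained by deleting $S$ and $\mathcal N(S)$. Since $S$ is critical, that protograph satisfies (10), so the proof of (12) gives $\Delta(\bar V)\ge0$. With $n_S=\sum_{i\in S\setminus\mathcal P}|\Sigma_i|$, we deduce
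$$\Delta(V_S)\le n_S/\kappa-\dim V_S=\Delta-\Delta(\bar V)\le\Delta.\tag{13}$$

Fix a convex combination in (12) with positive coefficients. Each of its matchings has $\varepsilon_M\le C\Delta$. For $l\notin I(M)$, the nodes of $\Sigma$ in the columns $I(M)\cup l$ carry at least $|\Sigma_l|-\varepsilon_M$ independent codewords. We distinguish two cases.

*Case 1:* The columns $I(M)\cup l$ of $\mathbf H(X)$ are independent. Then $|\Sigma_l|\le C\Delta$.

*Case 2:* These columns contain a unique minimal dependent set, or *circuit*. Draw an arrow from $l$ to each column $i$ of the circuit. The codewords in question are rational multiples of one vector, so they project injectively onto column $i$. Thus $|\Sigma_i|\ge|\Sigma_l|-C\Delta$.

Let $l$ be transmitted, with $|\Sigma_l|>C'\Delta$ for a sufficiently large constant $C'$. Let $S_l$ be the set of columns reachable from $l$ along arrows, including $l$. Case 1 occurs for no column of $S_l$. Hence each $I(M)\cap S_l$ is a basis of $S_l$, and averaging over $M$ shows that $S_l$ has rank $\theta(S_l)$.

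Since $\theta_l<1$, some $M$ misses $l$, so $S_l$ is a union of circuits. By Hall's theorem, a circuit of $n$ columns meets exactly $n-1$ rows. It therefore spans the coordinate space of those rows. Thus $S_l$ also has rank $|\mathcal N(S_l)|$, and it is critical.

It follows that $S_l$ contains a core $S$, and that $n_S\ge|\Sigma_l|-C\Delta$. Now choose the transmitted column $l$ with the largest $|\Sigma_l|$, so that $|\Sigma_l|\ge(\dim V)/L$. If $|\Sigma_l|>C'\Delta$, then (13) gives the second assertion. Otherwise that assertion is trivial.

If $S$ is the only critical set, the same argument gives $|\Sigma_l|\le C'\Delta$ for every transmitted $l\notin S$. Then $n_S\ge\|V\|-C\Delta$, and (13) gives the third assertion. ∎

For the rest of this subsection, the protograph is $G_S$ for a core $S$ with $D=D(S)\ge2$. Projection onto the chord coordinates identifies each component of its free expansion with an expansion over $\mathbb Z^D$. There the tree edges have shift $0$, and the chords have the unit vectors $\mathbf u_1,\dots,\mathbf u_D$ as shifts.

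We may assume that $V$ lies in one component. Indeed, its restrictions to different components can be placed far apart in a single component, which changes neither $\dim V$ nor $\|V\|$. From now on, positions lie in $\mathbb Z^D$, and distances are measured in the maximum norm.

Given real edge weights $w_e$, assign the *height* $w\cdot m$ to a node whose position in the free expansion is $m$. Moving from a variable node to a check node along a copy of $e$ adds $w_e$ to the height. Order the checks by height, breaking ties arbitrarily. The *leading check* of a nonzero finitely supported vector is the largest check in its support. A space of dimension $\rho$ has exactly $\rho$ leading checks.

Call a matching *good* if it covers all rows and all punctured columns. Every point of $\mathcal T$ is a convex combination of good matchings. Moreover, each good matching occurs with a positive coefficient in some such combination. To see this, subtract a small multiple of it from a positive point of $\mathcal T$ and rescale. The result is a fractional matching, because $\theta_i<1$ on transmitted columns. By (12),
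$$\varepsilon_M\le C\Delta\quad\text{for every good matching }M.\tag{14}$$

A *switching path* for a good matching $M$ is a simple path $i_0,j_1,i_1,\dots,j_n,i_n$ with $n\geq 1$, in which $i_0$ is unmatched, the edges $j_ti_t$ belong to $M$, and $i_n$ is transmitted. Exchanging the edges along the path gives another good matching, for which the reversed path is a switching path.

**Lemma 10.** *Add a node $*$ to $G_S$ and join it to every transmitted column. The cycles obtained by closing switching paths through $*$, taken over all good matchings, generate the integer cycle group of the enlarged graph.*

The proof is given in the Appendix.

**Lemma 11.** *For each $z\in\mathbb Z^D$ there is a constant $C_z$, independent of $V$, such that*
$$|(\Sigma_i+z)\,\triangle\,\Sigma_{i'}|\le C_z\Delta$$
*for all transmitted columns $i$ and $i'$.*

*Proof:* First consider a switching path for $M$. Let $z$ be its *displacement*, the change of position along any lift of the path.

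Give weight $0$ to the edges of $M$, weight $-1$ to the other edges of the path, and weight $-(n+1)$ to all remaining edges. Each check has an $M$-*partner*, the variable node joined to it by a copy of an edge of $M$. A check is the leading check of the syndrome of its partner. Among the $\rho$ leading checks of the span of the syndromes of $\Sigma$, exactly $\varepsilon_M$ therefore have their partner outside $\Sigma$.

Lift the path from a node $(p,i_0)\in\Sigma$ of height $h_0$. Suppose that its first variable node outside $\Sigma$ lies above $i_t$. Add the syndromes of the preceding $t$ variable nodes. The first $t-1$ checks of the lifted path cancel. The $t$th check has height $h_0-t$, and all other contributions have height at most $h_0-n-1$. The $t$th check is thus one of the $\varepsilon_M$ exceptional leading checks.

For fixed $t$, this check determines $p$. Hence $|(\Sigma_{i_0}+z)\setminus\Sigma_{i_n}|\le n\varepsilon_M$. Applying the same argument to the reversed path, and using (14), gives
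$$|(\Sigma_{i_0}+z)\,\triangle\,\Sigma_{i_n}|\le C\Delta.\tag{15}$$

Now form a graph on the transmitted columns whose edges are the switching paths, labeled by their displacements. Given $i$, $i'$, and $z$, choose a walk in $G_S$ from $i$ to $i'$ with displacement $z$. Close it through $*$ and apply Lemma 10. Comparing coefficients on the edges at $*$ shows that the resulting switching paths form a walk from $i$ to $i'$, together with some closed walks. Their total displacement is $z$.

In particular, the new graph is connected. Each closed walk can therefore be inserted into the walk from $i$ to $i'$ by traveling to it and back along the same route. Summing (15) along the resulting walk proves the lemma. ∎

We will need the sharp anisotropic Sobolev inequality [14], [15]. Let $\mathcal W\subset\mathbb R^D$, $D\ge2$, be a convex body of volume $v$, and put $h(\eta)=\max_{\xi\in\mathcal W}\xi\cdot\eta$. Every compactly supported Lipschitz function $f\ge0$ satisfies
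$$\int h(-\nabla f)\ \ge\ D\,v^{1/D}\,\|f\|_{D/(D-1)}.\tag{16}$$
The inequality is usually stated with the origin inside $\mathcal W$. Translating $\mathcal W$ does not affect it, since $\int\nabla f=0$. We take $\mathcal W$ to be $\mathcal T$ in chord coordinates.

The next proof cuts the lattice into cubes and discards the places where two walls meet. A similar partition was used by Bravyi, Poulin, and Terhal [16].

**Lemma 12.** *If $\dim V=r$, then, uniformly in $V$ as $r\to\infty$,*
$$\kappa\,\Delta(V)\ge(\gamma(S)-o(1))\,r^{1-1/D}.$$

*Proof:* We may assume that $\Delta=O(r^{1-1/D})$. Write $k=k(S)$ and $v=v(S)$.

*Step 1: Relations parallel to a hyperplane.* Any $n\ge1$ rows of $G_S$ meet at least $n+1$ columns. Indeed, if $S'$ is the set of adjacent columns, a positive point of $\mathcal T$ gives $n\le\theta(S')\le|S'|$. Equality throughout would force $S'\subseteq\mathcal P$ and $k(S')=0$, contrary to (1).

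Write $\mathbf H(Y)$ for the parity-check matrix over $\mathbb F_2[Y_1^{\pm1},\dots,Y_D^{\pm1}]$. We recover $\mathbf H(X)$ by substituting for $Y_a$ the Laurent monomial of the $a$th fundamental cycle, and rescaling rows and columns by monomials. By Lemma 2, the maximal minors of $\mathbf H(Y)$ are therefore coprime, and so are those of $\mathbf H_{\mathcal P}(Y)$.

Fix $a$. By Gauss's lemma, each family remains coprime as a family of Laurent polynomials in $Y_a$ over the field generated by the other variables. Apply Bézout's identity and clear denominators. Each of the two ideals of minors then contains a nonzero element free of $Y_a$. Let $g_a$ be the product of these two elements. Adjugates give Laurent polynomial matrices with
$$\mathbf H\mathbf B_a=g_a\mathbf I,\qquad\mathbf B'_a\mathbf H_{\mathcal P}=g_a\mathbf I.\tag{17}$$
Normalize $g_a$ so that its lexicographically largest exponent is $0$. Choose an integer $b\ge1$ bounding the norms of all exponents in all of the $g_a$, $\mathbf B_a$, and $\mathbf B'_a\mathbf H$.

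*Step 2: Full and empty positions.* Call a position *full* if all transmitted nodes within distance $b$ belong to $\Sigma$. Call it *empty* if none do, and *mixed* otherwise. A position within distance $b$ of a mixed position is *bad*. By Lemma 11, at most $C\Delta$ positions are bad.

No full position is within distance $b$ of an empty one. Thus, if $p$ is not bad, the positions within distance $b$ of $p$ are either all full or all empty.

Let $F$ be the set of full positions. For each transmitted column $i$, the sets $F$ and $\Sigma_i$ differ only at mixed positions. Since $|S\setminus\mathcal P|=\kappa k$, we have
$$|F|=r/k+O(\Delta),\qquad|F\,\triangle\,(F+\mathbf u_a)|\le C\Delta.\tag{18}$$

Let $\ell$ be a large integer, and put $Q_y=y+\{0,\dots,\ell-1\}^D$. Partition $\mathbb Z^D$ into the cubes $Q_y$ with $y\in y^0+\ell\mathbb Z^D$. Let $Z_a(n)$ be the set of positions whose $a$th coordinate is within $n$ of $y^0_a+\ell\mathbb Z$. Define
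$$Z(n)=\bigcup_aZ_a(n),\qquad Z^\times=\bigcup_{a\ne a'}\bigl(Z_a(b+1)\cap Z_{a'}(b+1)\bigr).$$
Let $\tau$ be the number of bad positions in $Z(2)$, plus $|F\cap Z^\times|$. The average of $\tau$ over the $\ell^D$ offsets $y^0$ is at most
$$C\Delta/\ell+C|F|/\ell^2.\tag{19}$$

*Step 3: Clearing punctured nodes from the walls.* Let $V'$ consist of the words of $V$ that vanish on all punctured nodes at mixed positions of $Z(2)$. Then $\dim V'\ge r-C\tau$. We claim that these words also vanish at all empty positions of $Z(2)$.

Suppose otherwise. The set $Z(2)$ is a union of hyperplanes on which some coordinate $p_a$ is constant. On one of them, a punctured component $c_i$ of a word of $V'$ is nonzero at an empty position. Let $p$ be the lexicographically largest such position.

The coefficient of $Y^p$ in $g_ac_i$ is $c_i(p)=1$, plus values of $c_i$ at larger positions of the same hyperplane within distance $b$. Those positions are not full, so those values are zero. On the other hand, the second identity in (17) expresses this coefficient through transmitted values within distance $b$ of $p$. These all vanish because $p$ is empty. This contradiction proves the claim.

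Let $\Sigma'$ consist of the support of $V'$ together with all variable nodes at full positions. Its transmitted nodes belong to $\Sigma$, and it has no node at an empty position of $Z(2)$. If $\rho'$ is the rank of its syndromes, then $\dim V'\le|\Sigma'|-\rho'$ gives
$$\Delta\ge\rho'-\sum_i\theta_i|\Sigma'_i|-C\tau.\tag{20}$$

*Step 4: A lower bound on the rank.* Assign a good matching to each cube. Define the partner of a check using the matching of the cube that contains the check. Let $\Xi$ be the set of checks whose partners lie in $\Sigma'$. We claim that
$$\rho'\ge|\Xi|-C\tau.\tag{21}$$

Associate vectors with the checks $(p,j)\in\Xi$ as follows.

- If $p\notin Z(1)$, take the syndrome of the partner.
- If $p\in Z_a(1)\setminus Z^\times$ and $p$ is not bad, take the vector equal to $Y^pg_a$ in row $j$ and to zero elsewhere.

If $p\in Z(1)$, the partner lies in $Z(2)$, so its position is not empty. If $p$ is also not bad, all positions within distance $b$ of $p$ are therefore full. This has two consequences. By the first identity in (17), each vector of the second kind lies in the span of the syndromes of $\Sigma'$. Also, at most $C\tau$ checks of $\Xi$ receive no vector.

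Vectors of the second kind with the same $a$ are independent, because $g_a\ne0$. They are supported in $Z_a(1)$ and avoid $Z_{a'}(1)$ for $a'\ne a$. Thus all vectors of the second kind are independent, and they vanish outside $Z(1)$.

Each vector of the first kind is supported in a single cube. In that cube, use heights with weight $0$ on the assigned matching and weight $-1$ on all other edges. The vector associated with $(p,j)$ then has leading check $(p,j)$. Hence the vectors of the first kind remain independent after restriction to the complement of $Z(1)$. This proves (21).

*Step 5: Choosing the matchings.* Assign a point of $\mathcal T$ to each cube, and let $\xi(p)$ be the point assigned to the cube containing $p$. Choose the matching of each cube at random, with this point as its mean. Then
$$\mathbb E|\Xi|-\sum_i\theta_i|\Sigma'_i|=\sum_e\ \sum_{p\in\Sigma'_{i(e)}}\bigl(\xi_e(p+s_e)-\xi_e(p)\bigr).\tag{22}$$
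Only chords $e$ and positions $p\in Z(2)$ contribute. Within $Z(2)$, each $\Sigma'_i$ differs from $F$ only at mixed positions. We may therefore replace $\Sigma'_{i(e)}$ by $F$, with an error of at most $C\tau$.

Put $f(y)=\ell^{-D}|F\cap Q_y|$ and $\nabla^-_af(y)=f(y)-f(y-\mathbf u_a)$. After the replacement, the point $\xi$ assigned to $Q_y$ contributes $-\ell^D\,\xi\cdot\nabla^-f(y)$ to (22), in chord coordinates. Choose $\xi$ to maximize this contribution. Combining (20)–(22), averaging over the offsets, and using (19), we obtain
$$\Delta\ge\sum_{y\in\mathbb Z^D}h\bigl(-\nabla^-f(y)\bigr)-\frac{C\Delta}{\ell}-\frac{C|F|}{\ell^2}.\tag{23}$$

*Step 6: Passing to the continuum.* Let $\tilde F=F+[0,1)^D$. Extend $f$ to real arguments by
$$f(y)=\ell^{-D}\operatorname{vol}\bigl(\tilde F\cap(y+[0,\ell)^D)\bigr).$$
This is the multilinear interpolation of its values at integer points. On each unit cube, its $a$th partial derivative is an average of values of $\nabla_a^-f$ at corners of that cube.

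On $\mathbb Z^D$, the function $f$ is the convolution of $1_F$ with a normalized box of side $\ell$. By (18), each second difference of $f$ therefore has $\ell^1$-norm at most $C\Delta/\ell$. Since $h$ is Lipschitz, the sum in (23) differs from $\int h(-\nabla f)$ by at most $C\Delta/\ell$.

Also, (18) gives $\|f-1_{\tilde F}\|_1\le C\ell\Delta$, and we have $|f-1_{\tilde F}|\le1$. By (16) and the triangle inequality,
$$\Bigl(1+\frac C\ell\Bigr)\Delta\ge Dv^{1/D}\Bigl(|F|^{1-1/D}-(C\ell\Delta)^{1-1/D}\Bigr)-\frac{C|F|}{\ell^2}.$$
Take $\ell=\lceil r^{3/(4D)}\rceil$. Then $\ell\Delta=o(r)$, $|F|\sim r/k$, and $|F|/\ell^2=o(r^{1-1/D})$. We conclude that
$$\Delta\ge\bigl(Dv^{1/D}-o(1)\bigr)(r/k)^{1-1/D},$$
which is the assertion. ∎

### D. The Asymptotic Formula

The following criterion is a convenient way to verify that the critical set is unique.

**Lemma 13.** *Consider a connected protograph with $|\mathcal P|<J<L$, and put $\kappa_0=(L-|\mathcal P|)/(L-J)$. Suppose that it has a positive edge weighting with sum $1$ at each row and each punctured column, and sum $1-1/\kappa_0$ at each transmitted column. Then it is reduced, $\kappa=\kappa_0$, and the set of all columns is its only critical set. The same holds for every connected finite cover of it.*

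*Proof:* Let $S$ be a nonempty proper column set. By connectivity, some edge joins $\mathcal N(S)$ to a column outside $S$. The total weight at $S$ is thus less than $|\mathcal N(S)|$, which says that $k(S)<|S\setminus\mathcal P|/\kappa_0$. This gives (1) and the assertions about $\kappa$. The weighting lifts to any cover. ∎

**Theorem 14.** *Let $D$ be the least cycle rank of a core of the reduced protograph. Then $\delta_r\ge\kappa r$ for all $r$, and the following hold as $r\to\infty$.*

1. *If $D\le1$, then $\delta_r=\kappa r+O(1)$.*
2. *If $D\ge2$, then $\delta_r=\kappa r+\Theta(r^{1-1/D})$.*
3. *If $D\ge2$ and $S$ is the only critical set, then*
$$\delta_r=\kappa r+\bigl(\gamma(S)+o(1)\bigr)\,r^{1-1/D}.$$

*Proof:* The inequality $\delta_r\ge\kappa r$ follows from (12), and all the upper bounds follow from Lemma 8.

Let $D\ge2$, and let $V$ attain (2). Then $\delta_r=\kappa r+\kappa\Delta(V)$, and $\Delta(V)=O(r^{1-1/D})$. Lemma 9 gives a core $S$ with $\Delta(V_S)\le\Delta(V)$ and $\dim V_S\ge cr$ for large $r$. Since $D(S)\ge D$, Lemma 12 gives $\Delta(V)\ge cr^{1-1/D}$.

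If $S$ is the only critical set, Lemma 9 gives $\dim V_S=(1-o(1))r$. Lemma 12 then yields the constant $\gamma(S)$. ∎

**Example 2.** For the unpunctured $2\times3$ all-ones protomatrix, $\kappa=3$, $k=1$, and $D=2$. The polytope $\mathcal T$ is a hexagon of area $1/3$, so $\delta_r=3r+(\sqrt{12}+o(1))\sqrt r$. The code of a component of the free expansion is the cycle space of the honeycomb lattice. The result agrees with the minimum number $3r+\lceil\sqrt{12r-3}\,\rceil$ of edges in a configuration of $r$ hexagons, found by Harary and Harborth [17].

## VI. Application to AR4JA

The rate-$1/2$ AR4JA protomatrix, as given in [5], is
$$\mathbf A=\begin{bmatrix}0&0&1&0&2\\1&1&0&1&3\\1&2&0&2&1\end{bmatrix},$$
with the last column punctured. The protomatrices of rates $2/3$ and $4/5$ have, in addition, one and three pairs of columns $(0,3,1)^T$ and $(0,1,3)^T$, respectively.

In each case, put $\theta=2/(L-1)$. Give the top row weight $\theta$ from the degree-one column and weight $1-\theta$ from the punctured column. Every column except the degree-one column then has weight $\theta$ left. Divide it equally between the two lower rows, and share weights equally among parallel edges. This weighting satisfies Lemma 13, so part 3 of Theorem 14 applies, with the parameters in Table I.

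**Table I. Parameters of the AR4JA protographs**

| Rate | Size | Edges | $\kappa$ | $D$ | Exponent $1-1/D$ |
|---|---|---|---|---|---|
| $1/2$ | $3\times5$ | 15 | $2$ | 8 | $7/8$ |
| $2/3$ | $3\times7$ | 23 | $3/2$ | 14 | $13/14$ |
| $4/5$ | $3\times11$ | 39 | $5/4$ | 26 | $25/26$ |
| $1/2$, after the first expansion | $12\times20$ | 60 | $2$ | 29 | $28/29$ |

The last line refers to the connected fourfold cover used in the CCSDS standard and displayed in [5].

We compute $\gamma$ for the $3\times5$ matrix. Let $y_1/2$, $y_2/2$, and $y_3/2$ be the weights sent to the middle row by the two degree-three columns and the punctured column. These variables range over the part of $[0,1]^3$ where $1\le y_1+y_2+y_3\le2$. A bundle of $a$ parallel edges with total weight $y$ contributes a factor $y^{a-1}/(a-1)!$ to the volume. Integrating over the cube and subtracting the two corner simplices gives
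$$v=2^{-8}\int(1-y_1)(1-y_2)\frac{y_3^2}{2}\,dy=2^{-8}\cdot\frac{210-29-15}{5040}=2^{-8}\cdot\frac{83}{2520}.$$
Since $k=2$, we obtain
$$\delta_r=2r+(\gamma+o(1))\,r^{7/8},\qquad\gamma=4\left(\frac{83}{1260}\right)^{1/8}\approx2.85.$$
By Theorems 5 and 7, this is the largest $r$th generalized weight of an admissible one-step QC expansion of this protograph with $N\ge r$. For comparison, the permanent bound here is $\mu=10$, so subadditivity alone would give only $\delta_r\le10r$.

## VII. Conclusion

For puncturing that preserves the dimension, the free expansion of the reduced protograph gives the best length-independent bound on each generalized Hamming weight $d_r$ with $r\le N$. The permanent bound of Butler and Siegel is an upper estimate for the first term of this sequence. For large $r$, the sequence is governed by the largest design rate of a subprotograph and by the least cycle rank of a core. When that rank is at least two and the critical set is unique, the volume of a transportation polytope determines the second-order coefficient.

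Two questions are left open. The first is whether $\delta_1$ always equals the permanent bound of the reduced protograph. The second is to find the second-order coefficient when there are several critical sets.

## Appendix: Proof of Lemma 10

Given a good matching $M$, orient the enlarged graph as follows.

- Edges of $M$ point from rows to columns.
- The other edges of $G_S$ point from columns to rows.
- The node $*$ points to the unmatched columns.
- The matched transmitted columns point to $*$.

Every row has out-degree one, and every column has in-degree one. The directed cycles through $*$ are exactly the closed switching paths. Reversing any directed cycle gives the orientation of another good matching.

Let $\xi\in\mathcal T$ be positive. Every row has degree at least two, since a row of degree one would, together with its neighbor, form a component whose only column is punctured. Hence $\xi_e<1$ for all $e$. Put flow $\xi_e$ on each edge outside $M$, and flow $1-\xi_e$ on each edge of $M$. Put flow $\theta_i$ on the arcs leaving $*$, and flow $1-\theta_i$ on the arcs entering $*$. This is a positive circulation, so the oriented graph is strongly connected.

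Any element of the integer cycle group becomes nonnegative after adding a large multiple of a positive integer circulation. The directed cycles therefore generate the cycle group. It remains to show that every directed cycle $O$ lies in the subgroup generated by the closed switching paths.

We use induction on the directed distance from $*$ to $O$, simultaneously for all good matchings. The case of distance zero is immediate. Otherwise, let $P$ be a shortest directed path from $*$ to $O$, ending at a node $p$. Let $P'$ be a simple directed path from $O$ to $*$ that meets $O$ only at its first node $q$. The node $p$ has in-degree at least two, so it is a row. The node $q$ has out-degree at least two, so it is a column. Thus $p\ne q$.

Let $y$ be the first node of $P'$ that lies on $P$. It is not on $O$, so it is strictly closer to $*$ than $p$ is. Then
$$O_1=P[y,p]+O[p,q]+P'[q,y]$$
is a directed cycle through $y$. Reverse it. In the new orientation,
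$$O_2=O-O_1=O[q,p]-P[y,p]-P'[q,y]$$
is a directed cycle through $y$, and the path $P[*,y]$ is unchanged. The induction hypothesis applies to both $O_1$ and $O_2$, so $O=O_1+O_2$ lies in the subgroup. ∎
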